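# Distinguishing Wide Networks from Their Linearizations under Hidden and Published Initializations

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide neural network trains like its linearization, in the sense that their weights stay close. PAC-Bayes certificates depend on the *distribution* of the weights, and closeness of weights does not control it. We ask whether a statistical test can tell the two trained weight vectors apart. For smooth networks of any fixed depth, the answer depends on whether the tester knows the initialization. If it is hidden, no test succeeds: after a fixed number of gradient steps, the squared Hellinger distance between the two laws is $O(\mathrm{polylog}(n)/n)$ at width $n$, even without injected noise. This rate is optimal up to logarithms. If the initialization is published, the laws stay separated at infinite width. This holds for every Gaussian training noise that is small enough to keep training lazy and has condition number at most $\exp(n^{1/3})$. For isotropic noise we compute the limiting distance exactly. It is determined by a Hessian kernel and is the same across a wide range of noise levels.

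## 1 Introduction

A PAC-Bayes certificate bounds the risk of a trained network by comparing the distribution of its weights with a prior. For real training procedures this distribution is hard to describe. Neural tangent kernel (NTK) theory suggests a substitute: train the network's first-order Taylor expansion, whose weights remain close to the true ones [2, 3].

Dong [1] makes this substitution inside a localized PAC-Bayes bound. Step (iv) in the proof of that paper's Theorem 3.2 models the updates as Gaussian, sums their one-step KL divergences, and concludes that the network and its linearization differ by $O(1/n)$ nats. Such a conclusion would be much stronger than the classical linearization theorems. It would mean that no audit of the weights can detect the nonlinearity, although the number of weights grows without bound.

We determine when this is true. The network's Hessian has vanishing operator norm, which is why the weights stay close [4]. Its Frobenius norm does not vanish [5], and this is the norm that governs whether high-dimensional Gaussian measures can be distinguished.

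Training multiplies each source of randomness by a matrix that involves the Hessian. The linearization reproduces this effect for the randomness of the initialization, because its features are computed there. It misses the effect for all randomness added later.

Both cases arise in certification. Some bounds use the initialization distribution as the prior [6], while others center the prior at the realized initialization [7]. Our contributions are:

1. a linearization theorem in Hellinger distance for the entire weight vector;
2. an impossibility theorem conditional on the initialization, with an exact limit for isotropic noise;
3. an example showing that the width rate and the logarithmic time horizon of the first result are essentially optimal.

## 2 Preliminaries and Notation

Fix a dataset $S=\{(x_i,y_i)\}_{i=1}^N$ and a depth $L\ge1$. With $z_0=\sqrt n\,x$, the network is

$$h_l=n^{-1/2}W_lz_{l-1},\qquad z_l=\phi(h_l),\qquad f(x,\theta)=h_{L+1}.$$

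Hidden layers have width $n$, and $W_{L+1}=a^\top$ is a row vector. The vector $\theta$ collects all weights, and $\theta_0\sim\mathcal N(0,I)$. The activation is $C^3$ with $\phi',\phi'',\phi'''$ bounded, which covers tanh, softplus and GELU.

We write $f(\theta)\in\mathbf R^N$ for the training outputs and $J(\theta)$ for their Jacobian. Put $J=J(\theta_0)$ and $f^{\rm lin}(\theta)=f(\theta_0)+J(\theta-\theta_0)$. The two empirical losses are $r=\frac12|f-y|^2$ and $\tilde r=\frac12|f^{\rm lin}-y|^2$. Both runs start at $\theta_0$:

$$\theta_{t+1}=\theta_t-\eta\nabla r(\theta_t)+\zeta_t,\qquad \tilde\theta_{t+1}=\tilde\theta_t-\eta\nabla\tilde r(\tilde\theta_t)+\zeta_t .$$

Given $\theta_0$, the $\zeta_t$ are independent $\mathcal N(0,\Sigma)$, and $Z_t=\sum_{k<t}\zeta_k$. The laws of $\theta_T$ and $\tilde\theta_T$ are $\rho$ and $\tilde\rho$. Their conditional laws given $\theta_0$ are $\rho_{\theta_0}$ and $\tilde\rho_{\theta_0}$.

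We compare laws by $\mathrm{Hel}^2(P,Q)=1-\int\sqrt{dP\,dQ}$, recalling that

$$\mathrm{Hel}^2\le \mathrm{TV}\le\sqrt2\,\mathrm{Hel},\qquad \mathrm{KL}\ge-2\log(1-\mathrm{Hel}^2).\tag{1}$$

One recursion generates the kernels we need. For $s\in[0,1]$, let

$$K^1_{ij}(s)=s\langle x_i,x_j\rangle,\qquad K^{l+1}_{ij}(s)=s\,\mathbf E[\phi(u)\phi(v)],$$

where $(u,v)$ is centered Gaussian with variances $K^l_{ii}(1),K^l_{jj}(1)$ and covariance $K^l_{ij}(s)$. Set $K=K^{L+1}$, $\Theta=K'(1^-)$ and $\Gamma=K''(1^-)$.

Lemma A.2 identifies $\Theta$ as the limit of $\hat\Theta=JJ^\top$, and $\Gamma$ as the limit of the *Hessian kernel* $\hat\Gamma_{ij}=\langle\nabla^2f_i(\theta_0),\nabla^2f_j(\theta_0)\rangle_F$. It also gives

$$\Gamma\succeq2(\Theta-K(1))\succeq\Theta-K'(0),\qquad \operatorname{rank}K'(0)\le1.\tag{2}$$

Throughout, we assume $\Theta\succ0$ and fix $0<\eta<1/\lambda_{\max}(\Theta)$. Constants $C$ depend only on $\phi,L,S,\eta$ unless stated otherwise.

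## 3 Statistical Distance Between a Network and Its Linearization

Our first theorem says that the endpoint of the linearized run is *exactly* the endpoint of a true run from an undetectably different initialization.

**Theorem 3.1** (Hidden Initialization). *Let $\Sigma=\sigma^2I$ with $\sigma\ge0$. There is a constant $C$ such that the following holds for all $n\ge3$ and $T\ge1$, with*

$$\varepsilon=C^T(\log n)^C\left(n^{-1}+\sigma^2\right).$$

*There is a function $\theta_0'$ of $(\theta_0,\zeta)$ with two properties:*

- $\mathrm{KL}\big(\mathrm{law}(\theta_0',\zeta)\,\|\,\mathrm{law}(\theta_0,\zeta)\big)\le\varepsilon$;
- *with probability at least $1-\varepsilon$, the network trained from $\theta_0'$ with noise $\zeta$ ends at $\tilde\theta_T$.*

*Consequently, $\mathrm{Hel}^2(\rho,\tilde\rho)\le3\varepsilon$.*

*Proof sketch.* Regard both endpoints as functions of the initialization. Their derivatives contain the same Hessian term, so the derivatives are close in Frobenius norm. Solving for $\theta_0'$ gives a small displacement whose derivative is small in that norm. Such a displacement barely changes a Gaussian measure, in any dimension. See Appendix A.2. $\square$

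Now publish $\theta_0$, and allow $\Sigma$ to depend on $n$, $S$ and $\theta_0$. Call the noise *lazy* if, for some $\alpha>0$,

$$\|\Sigma\|_{\rm op}\le n^{-2\alpha},\qquad \max_{t\le T}|f(\theta_0+Z_t)-f(\theta_0)|=O_P(n^{-\alpha}).$$

The second condition says that the noise alone hardly moves the outputs. It holds for $\Sigma=n^{-2\alpha}I$, and for every $\Sigma$ with $\|\Sigma\|_{\rm op}\le n^{-1-2\alpha}$ (Appendix A.1). Under lazy noise, $|\theta_T-\tilde\theta_T|\to0$ in probability, so linearization in the usual sense still holds.

Define the noiseless residuals and their time-weighted sum by

$$g_t=(I-\eta\hat\Theta)^t(f(\theta_0)-y),\qquad c=-\frac\eta T\sum_{t=0}^{T-1}t\,g_t .$$

**Theorem 3.2** (Published Initialization). *Fix $T\ge2$ and let $n\to\infty$.*

*(a) For every lazy $\Sigma\succ0$ with condition number at most $\exp(n^{1/3})$,*

$$\mathrm{Hel}^2(\rho_{\theta_0},\tilde\rho_{\theta_0})\ge1-\exp\left(-\tfrac18c^\top\Gamma c\right)-o_P(1).$$

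*(b) If $\Sigma=n^{-2\alpha}I$ with $0<\alpha<\frac12$, then*

$$\mathrm{Hel}^2(\rho_{\theta_0},\tilde\rho_{\theta_0})=1-\exp\left(-\tfrac14c^\top\Gamma c\right)+o_P(1).$$

*For $N\ge2$, $c^\top\Gamma c$ converges in law to an almost surely positive variable.*

*Proof sketch.* Outside the span of the $N$ initial gradients, the linearized weights move only by noise. The network multiplies this noise, on average, by $I+A$ with $A=\sum_ic_i\nabla^2f_i(\theta_0)$. Here $\|A\|_{\rm op}\to0$, but $\|A\|_F^2\approx c^\top\Gamma c$. For (b), we reduce to a comparison of two Gaussians. For (a), whitening would amplify the approximation errors. We instead build a quadratic test from a Lyapunov equation and bound its Laplace transform by a change of variables. See Appendix A.3. $\square$

In particular, for the noise in (b), the same pair of training runs is asymptotically indistinguishable without $\theta_0$ and distinguishable with constant advantage given $\theta_0$.

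**Corollary 3.3** (PAC-Bayes Complexities).

*(a) In Theorem 3.1, let $\pi$ be any prior dominating both laws, localized or not. With probability at least $1-39\varepsilon$,*

$$\log\frac{d\rho}{d\pi}(\theta_T)\le\log\frac{d\tilde\rho}{d\pi}(\theta_T)+1.$$

*(b) In Theorem 3.2(a) with $N\ge2$, the KL divergence between the laws of $(\theta_t)_{t=0}^T$ and $(\tilde\theta_t)_{t=0}^T$ has positive lower limit, in either direction.*

*Proof.* Wherever $d\rho>e\,d\tilde\rho$, we have $(\sqrt{d\rho}-\sqrt{d\tilde\rho})^2\ge(1-e^{-1/2})^2d\rho$. The left side integrates to at most $6\varepsilon$, which gives (a).

The trajectory divergence is at least the expected divergence between the conditional endpoint laws. By (1), that conditional divergence is at least $\frac14c^\top\Gamma c-o_P(1)$. Fatou's lemma gives (b). $\square$

Thus the $1/n$ rate proposed in [1] holds for the marginal laws, in squared Hellinger distance and up to logarithms. For the noises in Theorem 3.2(a), it cannot be obtained by summing one-step divergences.

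Read literally, assumption (A6) of [1] gives each weight noise of width-independent size. This conflicts with the small parameter drift used in the same argument, so we have let the noise level vary with $n$.

## 4 Sharpness on a Solvable Network

**Proposition 4.1.** *Take $L=N=1$, $\phi(u)=u$, $x_1=1$, $y_1=0$, $\Sigma=0$ and $\eta<\frac12$. For $T=2$, $\liminf_n n\,\mathrm{Hel}^2(\rho,\tilde\rho)>0$. For $T=\lceil(2/\eta)\log n\rceil$, $\mathrm{TV}(\rho,\tilde\rho)\to1$.*

*Proof.* Here $\theta=(w,a)$, $f=\langle w,a\rangle/\sqrt n$ and $\hat\Theta=|\theta|^2/n$. A move $\theta\mapsto\theta-\gamma\nabla f$ multiplies $w\pm a$ by $1\mp\gamma/\sqrt n$ and changes $f$ to $f-\gamma\hat\Theta+\gamma^2f/n$. The whole linearized run is one such move.

Write $f_t=f(\theta_t)$ and $\kappa=C\sqrt{\log n}$. We work on the event $|f_0|\le\kappa$, $|\hat\Theta-2|\le\kappa/\sqrt n$, which has probability $1-O(1/n)$.

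Let $Y=\sqrt n\log\big(|w+a||w-a|/(2n)\big)$. Each move adds $\sqrt n\log|1-\gamma^2/n|$ to $Y$. Expanding gives

$$Y(\theta_2)-Y(\tilde\theta_2)=2\eta^2(1-2\eta)f_0^2/\sqrt n+O(\kappa^C/n).$$

Both values are within $O(\kappa^C/\sqrt n)$ of $Y(\theta_0)$, which is tight, and $f_0$ converges in law to $\mathcal N(0,1)$. The two expectations of $\arctan Y$ therefore differ by at least a constant times $n^{-1/2}$. Now apply (1).

For the second claim, a network step changes $\hat\Theta$ by $O(f_t^2/n)$. By induction the kernel remains $2+o(1)$ and $|f_t|\le(1-\eta)^t\kappa$. Hence $nf(\theta_T)\to0$. The linearized run has $\gamma=(f_0-g_T)/\hat\Theta$, so

$$nf(\tilde\theta_T)=ng_T+\gamma^2f_0=f_0^3/4+o_P(1).$$

The statistic $nf$ separates the laws. $\square$

## 5 Related Work

Linearization theorems compare weights or outputs under a shared initialization [2, 3, 4], including for regularized training [8]. Mosig, Agazzi and Trevisan [9] bound the Wasserstein distance between the outputs of a trained shallow network and a Gaussian process. Hron et al. [10] prove weight-space KL convergence for a reparametrized Bayesian posterior. These results do not compare the two laws of trained weights. The only earlier claim of that kind we know is in [1].

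Jacot, Gabriel and Hongler [5] found the nonvanishing Frobenius limit of the Hessian and the kernel behind it. Borovykh [11] observed that training noise can make second-order terms matter for the outputs. Kernels between networks with correlated weights, and their link to the NTK, appear in Avidan, Li and Sompolinsky [12]. Our contribution is the role of $\Gamma$ as a statistical distance, and its cancellation when the initialization is hidden.

The importance of the Frobenius norm for Gaussian measures goes back to the Feldman–Hájek theorem [13] and to Ramer's change-of-variables formula [14], whose finite-dimensional form we use. Clerico et al. [6] track the density of deterministic gradient descent to obtain PAC-Bayes bounds.

## 6 Limitations and Broader Impacts

**Limitations.** The dataset and depth are fixed, the loss is quadratic, and ReLU is excluded. We use NTK parametrization without biases, whereas [1] uses standard parametrization with a rescaled step size. Theorem 3.1 controls KL only after modification on an event of probability at most $\varepsilon$. Theorem 3.2 assumes that the noise covariance is constant along the run, and we do not know whether the exponent in (a) can be raised to that in (b). We make no claim that either law is close to a Gibbs posterior.

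**Broader Impacts.** A certificate that replaces a network by its linearization should state whether it conditions on the initialization. If it does, greater width need not make the replacement error vanish.

## 7 Conclusions

Over a fixed training horizon, the weights of a wide network cannot be told from those of its linearization. Once the initialization is known, a quadratic test detects the difference with constant advantage, under very general lazy noise. The Hessian kernel measures how large that difference is.

## References

[1] W. Dong. Certifying deep network risks and individual predictions with PAC-Bayes loss via localized priors. NeurIPS, 2025.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

[3] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. arXiv:1902.06720.

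[4] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. arXiv:2010.01092.

[5] A. Jacot, F. Gabriel, C. Hongler. The asymptotic spectrum of the Hessian of DNN throughout training. ICLR, 2020.

[6] E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. ALT, 2025.

[7] G. K. Dziugaite, D. M. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. UAI, 2017.

[8] S. Calvo-Ordoñez et al. A Gaussian process view on observation noise and initialization in wide neural networks. arXiv:2502.01556.

[9] E. Mosig, A. Agazzi, D. Trevisan. Quantitative convergence of trained single layer neural networks to Gaussian processes. 2025.

[10] J. Hron, R. Novak, J. Pennington, J. Sohl-Dickstein. Wide Bayesian neural networks have a simple weight posterior: Theory and accelerated sampling. ICML, 2022.

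[11] A. Borovykh. Analytic expressions for the output evolution of a deep neural network. arXiv:1912.08526.

[12] Y. Avidan, Q. Li, H. Sompolinsky. Connecting NTK and NNGP: A unified theoretical framework for wide neural network learning dynamics. 2023.

[13] V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

[14] R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 1974.

## A Proofs and Formal Statements

We use Gaussian integration by parts, Hermite expansions, and the Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbf E|\nabla F|^2$ [13]. We also use that an $m\times k$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt k+t$ with probability at most $e^{-t^2/2}$. Finally, the power series of the logarithm gives

$$|\log\det(I+X)-\operatorname{tr}X|\le\|X\|_F^2\qquad\text{if }\|X\|_F\le\tfrac12.\tag{3}$$

### A.1 Network and Trajectory Estimates

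For a parameter vector $v=(V_1,\dots,V_{L+1})$, define the norm

$$[v]=n^{-1/2}\max_l\|V_l\|_{\rm op}\le|v|/\sqrt n .$$

For a standard Gaussian $\theta$, all moments of $[\theta]$ are bounded uniformly in $n$, and $[\theta]\le3$ except with exponentially small probability.

Let $b_l=\partial f/\partial z_l$. For $\kappa\ge1$, let $\omega_\kappa(\theta)$ be the largest Euclidean norm, over layers and training inputs, of the part of $b_l$ whose coordinates exceed $\kappa/\sqrt n$ in absolute value. Call $\theta$ *$\kappa$-flat* if $\omega_\kappa(\theta)=0$.

**Lemma A.1.** *Let $[\theta],[\theta']\le R$, and let $\Delta$ denote the change from $\theta$ to $\theta'$. For each training input, with $C$ polynomial in $R$,*

$$|\nabla f|+\|\nabla^2f\|_F\le C,\qquad |\Delta z_l|+|\Delta f|\le C\sqrt n\,[\Delta\theta],$$

$$|\Delta b_l|+|\Delta\nabla f|+\|\Delta\nabla^2f\|_F\le C\big(\kappa[\Delta\theta]+\omega_\kappa(\theta)\big).\tag{4}$$

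*At a $\kappa$-flat point, $|\nabla^2f\,v|\le C\kappa[v]$, and hence $\|\nabla^2f\|_{\rm op}\le C\kappa/\sqrt n$.*

*Proof.* Put $e_{L+1}=1$ and $e_l=\phi'(h_l)\odot b_l$. Then $b_l=n^{-1/2}W_{l+1}^\top e_{l+1}$ and $\nabla_{W_l}f=n^{-1/2}e_lz_{l-1}^\top$. With $G_0=0$, define for $l\le L$ the following matrices, each with $n$ rows:

$$F_lv=n^{-1/2}(V_lz_{l-1}+W_lG_{l-1}v),\qquad G_l=\operatorname{diag}(\phi'(h_l))F_l,$$

$$E_lv=n^{-1/2}V_{l+1}^\top e_{l+1},\qquad D_l=\operatorname{diag}(\phi''(h_l)\odot b_l).$$

Here $F_l$ and $G_l$ are the Jacobians of $h_l$ and $z_l$. Differentiating twice gives

$$\nabla^2f=\sum_{l=1}^L\left(F_l^\top D_lF_l+E_l^\top G_l+G_l^\top E_l\right).$$

Induction over layers gives $|z_l|\le C\sqrt n$ and $|b_l|,|e_l|,\|F_l\|_{\rm op},\|G_l\|_{\rm op}\le C$. Also $\|D_l\|_F\le C$, $\|E_l\|_F=|e_{l+1}|$ and $\|E_l\|_{\rm op}=|e_{l+1}|/\sqrt n$. These prove the first bound.

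A forward induction gives $|\Delta h_l|,|\Delta z_l|\le C\sqrt n[\Delta\theta]$. The same bound holds for $\|\Delta F_l\|_F$ and $\|\Delta G_l\|_F$, because

$$\|\Delta F_l\|_F\le|\Delta z_{l-1}|+C\sqrt n[\Delta\theta]+C\|\Delta G_{l-1}\|_F,\qquad\|\Delta G_l\|_F\le C|\Delta h_l|+C\|\Delta F_l\|_F .$$

Let $\beta=\kappa[\Delta\theta]+\omega_\kappa(\theta)$. Splitting $b_l(\theta)$ into its small and large coordinates gives

$$|b_l\odot\Delta\phi'(h_l)|+|b_l\odot\Delta\phi''(h_l)|+\|D_l\,\Delta F_l\|_F\le C\beta .$$

Since $|\Delta b_l|\le C[\Delta\theta]+C|\Delta e_{l+1}|$, a backward induction bounds $|\Delta b_l|$, $|\Delta e_l|$, $\|\Delta D_l\|_F$ and $\|\Delta E_l\|_F$ by $C\beta$. This controls $\Delta\nabla f$. With primes denoting values at $\theta'$,

$$\Delta(F^\top DF)=F'^\top\Delta D\,F'+\Delta F^\top DF'+F^\top D\,\Delta F,\qquad\Delta(E^\top G)=\Delta E^\top G'+E^\top\Delta G .$$

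Each term has Frobenius norm at most $C\beta$, which proves (4). The last claim follows by differentiating (4) in direction $v$. $\square$

From now on $\kappa=C_0\sqrt{\log n}$ with $C_0$ large, unless stated otherwise. We write $A_\pm$ for the positive and negative parts of a symmetric matrix.

**Lemma A.2.** *Let $\theta,\xi$ be independent standard Gaussian parameter vectors.*

*(i) With probability $1-O(1/n)$, $\theta$ is $\kappa$-flat and $|f(\theta)-y|\le\kappa$.*

*(ii) The means of $\hat\Theta,\hat\Gamma$ converge to $\Theta,\Gamma$, and their entries have variance $O(\log n/n)$. Relation (2) holds, and $f(\theta)$ converges in law to $\mathcal N(0,K(1))$ with $K(1)\succ0$.*

*(iii) If $c=O_P(1)$ and $A=\sum_ic_i\nabla^2f_i(\theta)$, then $\|A_+\|_F^2=\frac12c^\top\Gamma c+o_P(1)$.*

*(iv) If $\nu\asymp n^{-\alpha}$ with $0<\alpha<\frac12$, then*

$$\sup_{|d|\le\log n}|\nabla f_i(\theta+\nu\xi+d)-\nabla f_i(\theta)-\nu\nabla^2f_i(\theta)\xi|=o_P(\nu),$$

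$$f_i(\theta+\nu\xi)-f_i(\theta)-\nu\langle\nabla f_i(\theta),\xi\rangle=o_P(\nu).$$

*Proof.* **(i)** Given the hidden weights, each $f_i$ and each coordinate of $\sqrt n\,b_l$ is a linear form in $a$. Its variance is bounded by a polynomial in the normalized operator norms of those weights. A union bound proves (i).

The same observation gives $\mathbf E\,\omega_k^2\le C/k^2$ for every $k\ge1$, by fourth moments. It also gives $\mathbf E\big(\sqrt n\max_l\|b_l\|_\infty\big)^4\le C\log^2n$.

**(ii)** By Lemma A.1, the gradients of the entries of $\hat\Theta$ and $\hat\Gamma$ are bounded by a polynomial in $[\theta]$ times $n^{-1/2}+\max\|b_l\|_\infty$. The Poincaré inequality gives the variance bounds.

Let $\theta^s=s\theta+\sqrt{1-s^2}\,\xi$. The Hermite expansion gives

$$K_n(s):=\mathbf E[f(\theta)f(\theta^s)^\top]=\sum_{k\ge1}s^kK_{n,k},\qquad K_{n,k}\succeq0,$$

with $K_n(1)$ bounded. Integration by parts gives

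$$K_n'(s)_{ij}=\mathbf E\langle\nabla f_i(\theta),\nabla f_j(\theta^s)\rangle,\qquad K_n''(s)_{ij}=\mathbf E\langle\nabla^2f_i(\theta),\nabla^2f_j(\theta^s)\rangle_F .$$

Applying (4) with threshold $(1-s)^{-1/4}$ in place of $\kappa$, and then Cauchy–Schwarz, yields

$$\|K_n''(s)-K_n''(1)\|\le C(1-s)^{1/4}\quad\text{uniformly in }n.\tag{5}$$

The law of large numbers, applied layer by layer, and uniform integrability give $K_n(s)\to K(s)$. They also give the Gaussian limit of $f(\theta)$. By Vitali's theorem, the coefficients converge to limits $K_k\succeq0$ and the derivatives converge for $s<1$. Estimate (5) extends the convergence of the first two derivatives to $s=1$.

Thus $K(1)=\sum_k K_k$, $\Theta=\sum_k kK_k$ and $\Gamma=\sum_k k(k-1)K_k$. The inequalities in (2) follow from $k(k-1)\ge2(k-1)\ge k$ for $k\ge2$. Since $K^L(0)=0$, the entries of $K'(0)$ factor as $\mathbf E\phi(u)\,\mathbf E\phi(v)$, so its rank is at most one. Finally, $K(1)$ and $\Theta$ have the same null space.

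**(iii)** First fix $c$, and fix hidden weights whose normalized norms are at most $3$. In hidden and output coordinates,

$$A(a)=\begin{pmatrix}X(a)&Y\\Y^\top&0\end{pmatrix},$$

where $Y$ does not depend on $a$ and $X$ is linear. Lemma A.1 and linearity give $\|X(a)\|_F\le C|c||a|/\sqrt n$.

The matrix $A(-a)$ is orthogonally similar to $-A(a)$. Hence $\|A_+\|_F-\|A_-\|_F$ is an odd, $C|c|/\sqrt n$-Lipschitz function of $a$, and it is $o_P(1)$ by Poincaré. With high probability it is also $C$-Lipschitz in $c$, so a finite net makes the convergence uniform over bounded $c$. Now use $\|A_+\|_F^2+\|A_-\|_F^2=c^\top\hat\Gamma c$.

**(iv)** Put $s=\sqrt{1-\nu^2}$ and $k=(K_n)_{ii}$. Integration by parts in $\xi$ and (5) give

$$\mathbf E|\nabla f_i(\theta^s)-\nabla f_i(\theta)-\nu\nabla^2f_i(\theta)\xi|^2=2\int_s^1k''-2\nu^2k''(s)+\nu^2k''(1)=o(\nu^2).$$

With high probability $\theta^s$ is $\kappa$-flat and $[\theta+\nu\xi+d-\theta^s]\le3\nu^2+n^{-1/2}\log n$. Then (4) proves the first claim.

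The second expression is a linear form in the output-layer blocks of $\theta$ and $\xi$, with coefficients independent of those blocks. Its gradient in $\theta$ is $o_P(\nu)$ by the first claim. Its gradient in $\xi$ is $\nu(\nabla f_i(\theta+\nu\xi)-\nabla f_i(\theta))=o_P(\nu)$. It is therefore conditionally a centered Gaussian with standard deviation $o_P(\nu)$. $\square$

Fix $q\in(\eta\lambda_{\max}(\Theta),1)$. For $\delta\ge n^{-1/2}$, call $(\theta_0,\zeta)$ *$(\kappa,\delta)$-regular* if $\theta_0$ is $\kappa$-flat and

$$[\theta_0]\le4,\qquad|f(\theta_0)-y|\le\kappa,\qquad\eta\|J\|_{\rm op}^2\le q,$$

$$[Z_t],\quad|JZ_t|,\quad|f(\theta_0+Z_t)-f(\theta_0)|\ \le\ \delta\qquad(t\le T).\tag{6}$$

Consider isotropic noise with $T\le\log n$ and $3\sigma\sqrt T\le1$. With high probability $[Z_t]\le3\sigma\sqrt T$. Given the hidden weights and their noise, the other two vectors in (6) are centered Gaussian with variances at most $CT\sigma^2$, by Lemma A.1. Thus (6) holds with probability $1-O(1/n)$ for

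$$\delta=\kappa\sigma\sqrt T+n^{-1/2}.\tag{7}$$

This variance bound also shows that $\Sigma=n^{-2\alpha}I$ is lazy.

For general $\Sigma$, adding an independent Gaussian to make the covariance isotropic and applying Jensen's inequality shows that $[Z_t]$ has conditional mean at most $C\sqrt{T\|\Sigma\|_{\rm op}}$. With $|\Delta f|\le C\sqrt n[\Delta\theta]$, this proves the other sufficient condition for laziness. It also shows that, for fixed $T$, any lazy noise gives regularity with probability $1-o(1)$ and $\delta=\kappa n^{-\min(\alpha,1/2)}$.

Below, $\tilde O(\delta)$ denotes a quantity of size at most $C^T\kappa^C\delta$. **For matrices, this size is measured in Frobenius norm.** All estimates assume $C^T\kappa^C\delta\le1$ for a sufficiently large $C$. Set

$$M=I-\eta J^\top J,\qquad H_t=\sum_ig_{t,i}\nabla^2f_i(\theta_0),\qquad\bar d_t=-\eta J^\top\sum_{k<t}g_k .$$

Write $\theta_t=\theta_0+Z_t+d_t$ and $\tilde\theta_t=\theta_0+Z_t+\tilde d_t$.

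**Lemma A.3.** *For a regular pair, $d_t-\bar d_t$, $\tilde d_t-\bar d_t$ and $f(\theta_t)-y-g_t$ are $\tilde O(\delta)$. With the noise held fixed,*

$$\frac{\partial\theta_T}{\partial\theta_k}=M^{T-k}-\eta\sum_{t=k}^{T-1}H_t+\tilde O(\delta),\qquad\frac{\partial\tilde\theta_T}{\partial\theta_0}=M^{T}-\eta\sum_{t=0}^{T-1}H_t+\tilde O(\delta).\tag{8}$$

*The second derivative formula includes the dependence of $f^{\rm lin}$ on $\theta_0$. The first also holds, with the same $M$ and $H_t$, for a network run started at $\theta_0+u$ with $u=\tilde O(\delta)$.*

*Proof.* Suppose inductively that $|d_t-\bar d_t|\le1$, so that $|d_t|\le CT\kappa$. On the segment from $\theta_0+Z_t$ to $\theta_t$, Lemma A.1 keeps the gradients and Hessians within $CT\kappa^2\delta$ of their initial values. Since $g_t=g_0+J\bar d_t$,

$$f(\theta_t)-y=g_t+J(d_t-\bar d_t)+O(T^2\kappa^3\delta),$$

$$d_{t+1}-\bar d_{t+1}=M(d_t-\bar d_t)+O(T^2\kappa^3\delta).$$

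As $\|M\|_{\rm op}\le1$, the induction closes. The linearized run satisfies the same recursions, with errors coming only from $JZ_t$.

It follows that $I-\eta\nabla^2r(\theta_t)=M-\eta H_t+\tilde O(\delta)$. We have $\|H_t\|_F\le C\kappa$, $\|H_t\|_{\rm op}\le C\kappa^2/\sqrt n$ and $\|M^j-I\|_F\le\sqrt N$. Therefore

$$H_tH_k,\qquad(M^j-I)H_t,\qquad H_t(M^j-I)\qquad\text{are all }\tilde O(\delta).\tag{9}$$

Multiplying the one-step derivatives and using (9) proves the first formula in (8). A shifted start is handled by replacing each $Z_t$, including $Z_0=0$, with $Z_t+u$. This preserves (6) with $\delta+C|u|$ in place of $\delta$.

For the second formula, let $X_t=\partial\tilde\theta_t/\partial\theta_0$. The derivative of $f^{\rm lin}(\tilde\theta_t)$ in $\theta_0$ equals $JX_t$ plus a matrix with rows $\nabla^2f_i(\theta_0)(\tilde\theta_t-\theta_0)$. These $N$ rows are $\tilde O(\delta)$ by Lemma A.1. Differentiating the factor $J^\top$ in the update contributes $-\eta H_t+\tilde O(\delta)$. Hence

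$$X_{t+1}=MX_t-\eta H_t+\tilde O(\delta),$$

and (9) finishes the proof. $\square$

### A.2 Proof of Theorem 3.1

If $\varepsilon\ge1$, take $\theta_0'=\theta_0$. Otherwise, with the theorem's constant chosen large, $n$ is large, $T\le\log n$, and the smallness condition above holds for the $\delta$ in (7).

**(i) Choosing a good set.** Fix $q_0\in(\eta\lambda_{\max}(\Theta),q)$. Given $\zeta$, let $\mathcal G$ be the set of initializations that form a regular pair with $\zeta$ and also satisfy $[\theta_0]\le3$ and $\eta\|J\|^2_{\rm op}\le q_0$. By Lemma A.2 and Chebyshev's inequality, $\mathbf P(\theta_0\notin\mathcal G)\le C\log n/n$.

Let $\mathcal G^+$ be the open Euclidean $1$-neighborhood of $\mathcal G$. By (4), its points are $C\kappa$-flat. On $\mathcal G^+$, the maps $f(\cdot+Z_t)-f(\cdot)$ and $J(\cdot)Z_t$ have derivatives of norm at most $C\kappa\delta$. So every point of $\mathcal G^+$ is $(C\kappa,C\kappa\delta)$-regular, and Lemma A.3 applies there.

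**(ii) Solving for the new initialization.** Let $\Phi$ and $\tilde\Phi$ map the initialization to $\theta_T$ and $\tilde\theta_T$. We have $\|M^{-T}\|_{\rm op}\le(1-q)^{-T}$. Choose $\varrho=\tilde O(\delta)$ such that $|M^{-T}(\Phi-\tilde\Phi)|\le\varrho/2$ throughout $\mathcal G^+$. For $\theta_0\in\mathcal G^+$, consider

$$u\mapsto u-M^{-T}\big(\Phi(\theta_0+u)-\tilde\Phi(\theta_0)\big).$$

By (8) and the bound on $\|H_t\|_{\rm op}$, this map is $\frac12$-Lipschitz on $|u|\le2\varrho$. It has a unique fixed point $u(\theta_0)$ there, and $|u(\theta_0)|\le\varrho$. By uniqueness and the implicit function theorem, $u$ is $C^1$, with

$$\nabla u=\nabla\Phi(\theta_0+u)^{-1}\big(\nabla\tilde\Phi(\theta_0)-\nabla\Phi(\theta_0+u)\big)=\tilde O(\delta).$$

The last equality holds because the Hessian sums in (8) cancel.

**(iii) Bounding the change of measure.** Put $v=\big(1-2\operatorname{dist}(\cdot,\mathcal G)\big)_+u$, extended by zero, and $\theta_0'=\theta_0+v(\theta_0)$. Both $v$ and, almost everywhere, $\nabla v$ are $\tilde O(\delta)$. Thus $\mathrm{id}+v$ is a bi-Lipschitz bijection.

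Given $\zeta$, the change-of-variables formula shows that the divergence of $\theta_0'$ from $\mathcal N(0,I)$ equals

$$\mathbf E\left[\tfrac12|v|^2+\langle\theta_0,v\rangle-\log\det(I+\nabla v)\right].$$

Since $\mathbf E\langle\theta_0,v\rangle=\mathbf E\operatorname{tr}\nabla v$, inequality (3) bounds this by $\mathbf E[\frac12|v|^2+\|\nabla v\|_F^2]\le\varepsilon$. Averaging over $\zeta$ proves the first property. The second holds because $\Phi(\theta_0')=\tilde\Phi(\theta_0)$ on $\mathcal G$.

Data processing, the triangle inequality and (1) now give $\mathrm{Hel}(\rho,\tilde\rho)\le\sqrt{\varepsilon/2}+\sqrt\varepsilon$. $\square$

### A.3 Proof of Theorem 3.2

Here $T$ is fixed, and constants may depend on it. Put

$$A=\sum_ic_i\nabla^2f_i(\theta_0)=-\frac\eta T\sum_{t<T}tH_t .$$

With high probability $\|A\|_F\le C\kappa$ and $\|A\|_{\rm op}\le C\kappa^2/\sqrt n$.

The matrix $\sum_{t<T}t(I-\eta\Theta)^t$ is positive definite, so Lemma A.2(ii) shows that $c$ has a nondegenerate Gaussian limit. By (2), $\Gamma$ is nonzero when $N\ge2$. Since $\Gamma\succeq0$, this proves the theorem's last sentence.

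*Proof of (a).* Condition on $\theta_0$, and let $\mathcal E$ be the set of noise sequences that form a regular pair with it. Then $\mathbf P(\mathcal E\mid\theta_0)=1-o_P(1)$. The $o(1)$ errors in steps (i)–(iii) are polynomially small in $n$, so they absorb powers of $\kappa$.

**(i) Constructing the test.** Let $\Omega=T\Sigma$. Let $P_\tau$ be the orthogonal projection whose null space is the range of $e^{-\tau\Omega}J^\top$, and define

$$B=2\int_0^\infty e^{-\tau\Omega}P_\tau A_+P_\tau e^{-\tau\Omega}\,d\tau,\qquad U=\Omega B .$$

Then $B\succeq0$ and $BJ^\top=0$.

Let $U_0$ be defined in the same way without the projections. In an eigenbasis of $\Omega$, with eigenvalues $\lambda_i$, its entries are $2\lambda_i(A_+)_{ij}/(\lambda_i+\lambda_j)$. So $U_0$ has symmetric part $A_+$, and $\|U_0\|_F\le2\|A_+\|_F$. Moreover,

$$\|U-U_0\|_F\le4\sqrt N\|A\|_{\rm op}\int_0^\infty\|\Omega e^{-\tau\Omega}\|_{\rm op}\,d\tau\le4\sqrt N\|A\|_{\rm op}\left(2+\log\frac{\lambda_{\max}}{\lambda_{\min}}\right)=o(1).$$

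To bound the integral, split it at $1/\lambda_{\max}$ and $1/\lambda_{\min}$, and use $\lambda e^{-\tau\lambda}\le1/\tau$ in between. Consequently,

$$\operatorname{tr}(UA)=\|A_+\|_F^2+o(1),\qquad\operatorname{tr}(U^2)\le\|A_+\|_F^2+o(1).\tag{10}$$

The symmetric part of $U$ has operator norm $o(1)$, so $\|(I+U)^{-1}\|_{\rm op}\le2$. The eigenvalues of $U$ are real, since it is similar to $\Omega^{1/2}B\Omega^{1/2}$. They are therefore also $o(1)$.

Our test function is

$$\varphi(\theta)=\exp\left(-\tfrac12(\theta-\theta_0)^\top B(\theta-\theta_0)\right).$$

Since $\tilde d_T$ lies in the range of $J^\top$ and $Z_T\sim\mathcal N(0,\Omega)$,

$$\mathbf E[1/\varphi(\tilde\theta_T)]=\det(I-U)^{-1/2}.\tag{11}$$

**(ii) Completing the square.** Let $\Pi$ be the orthogonal projection onto $\ker J$. Set $w=\Pi d_T$, $Q=(I+U)^{-1}U$, and

$$\mathcal Q(\zeta)=\sum_{k<T}\zeta_k^\top\Sigma^{-1}\zeta_k+Z_T^\top BZ_T,\qquad\Psi(\zeta)=\big(\zeta_k+Qw(\zeta)/T\big)_{k<T}.$$

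We claim that

$$\sum_{k<T}\zeta_k^\top\Sigma^{-1}\zeta_k+(Z_T+w)^\top B(Z_T+w)\ge\mathcal Q(\Psi(\zeta)).\tag{12}$$

Indeed, for any fixed vector $w$, the left side is a nonnegative quadratic polynomial in $\zeta$. Its leading part is $\mathcal Q$, and it is minimized at $\zeta_k=-Qw/T$. So (12) holds pointwise, in particular for $w=w(\zeta)$.

**(iii) Changing variables.** For noise in $\mathcal E$, the iterates lie in a convex set $\{\theta:[\theta-\theta_0]\le C\kappa\delta\}$, and their residuals are $O(\kappa)$. On that set Lemma A.1 gives $\|J(\theta)\|\le C$, while $\|\Pi J(\theta)^\top\|$ and $\|\nabla^2f_i(\theta)\|_{\rm op}$ are $\tilde O(\delta)$. For two such runs, it follows that

$$|\nabla r(\theta_t)-\nabla r(\theta_t')|\le C|\theta_t-\theta_t'|,\qquad|\Pi\nabla r(\theta_t)-\Pi\nabla r(\theta_t')|\le\tilde O(\delta)|\theta_t-\theta_t'| .$$

Hence $w$ is $o(1)$-Lipschitz on $\mathcal E$. Since $\|Q\|_{\rm op}\le3$, $\Psi$ is injective on $\mathcal E$.

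We have $\Pi M=\Pi$ and $\Pi H_t=H_t+\tilde O(\delta)$. So (8) gives

$$\frac1T\sum_{k<T}\frac{\partial w}{\partial\zeta_k}=A+\tilde O(\delta).$$

Sylvester's determinant identity, (3) and (10) then give, on $\mathcal E$,

$$\log\det\nabla\Psi=\log\det\big(I+Q(A+\tilde O(\delta))\big)=\operatorname{tr}(QA)+o(1)=\|A_+\|_F^2+o(1).$$

Here we used $\|Q\|_F\le C\kappa$, $Q=U-QU$, and $|\operatorname{tr}(QUA)|\le\|Q\|_F\|U\|_F\|A\|_{\rm op}=o(1)$.

Since $Bd_T=Bw$, inequality (12) bounds the integrand of $\mathbf E[\varphi(\theta_T)\mathbf 1_{\mathcal E}]$. Changing variables by $\Psi$ yields

$$\mathbf E[\varphi(\theta_T)\mathbf 1_{\mathcal E}]\le e^{-\|A_+\|_F^2+o(1)}\det(I+U)^{-1/2}.\tag{13}$$

**(iv) Bounding the affinity.** Split $\rho_{\theta_0}$ according to $\mathcal E$ and apply Cauchy–Schwarz. By (10), (11) and (13),

$$\begin{aligned}1-\mathrm{Hel}^2&\le\sqrt{\mathbf E[\varphi(\theta_T)\mathbf 1_{\mathcal E}]\;\mathbf E[1/\varphi(\tilde\theta_T)]}+\sqrt{\mathbf P(\mathcal E^c\mid\theta_0)}\\&\le e^{-\|A_+\|_F^2/2+o(1)}\det(I-U^2)^{-1/4}+o_P(1)\\&\le e^{-\|A_+\|_F^2/4}+o_P(1).\end{aligned}$$

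Lemma A.2(iii) completes the proof of (a). $\square$

*Proof of (b).* Put $\sigma=n^{-\alpha}$ and $\delta=\kappa\sigma$. A product of two $\tilde O(\delta)$ terms is then $o(\sigma)$.

**(i) Reducing to a Gaussian process.** Let $m_t=\theta_0+\bar d_t$, and define a corrected run started at $\theta_0$:

$$\bar\theta_{t+1}=\bar\theta_t-\eta\nabla\tilde r(\bar\theta_t)-\eta H_t(\bar\theta_t-m_t)+\zeta_t .$$

Along the network's run, the two drifts differ by $-\eta R_t$, where

$$R_t=J^\top\big(f(\theta_t)-f^{\rm lin}(\theta_t)\big)+(J(\theta_t)-J)^\top(f(\theta_t)-y)-H_t(Z_t+d_t-\bar d_t).$$

We show that $R_t=o_P(\sigma)$. Clearly $R_0=0$. For $t\ge1$, we use Lemma A.3 and Lemma A.2(iv) with $\nu=\sigma\sqrt t$, noting that $g_t$ and $d_t$ are $O_P(1)$.

These lemmas show that the second term of $R_t$ is $H_tZ_t+o_P(\sigma)$. It therefore cancels the third up to $o_P(\sigma)$. For the first term, integrating the gradient from $\theta_0+Z_t$ to $\theta_t$ gives

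$$f_i(\theta_t)-f_i^{\rm lin}(\theta_t)=Z_t^\top\nabla^2f_i(\theta_0)\,\bar d_t+o_P(\sigma).$$

Given $\theta_0$, the leading term is a centered Gaussian. Its standard deviation is at most $\sigma\sqrt T\,\|\nabla^2f_i(\theta_0)\|_{\rm op}|\bar d_t|=o_P(\sigma)$.

The log-likelihood ratio of the corrected path law to the network's, evaluated on the network's path, is

$$\sum_{t<T}\left(\frac{\eta\langle R_t,\zeta_t\rangle}{\sigma^2}-\frac{\eta^2|R_t|^2}{2\sigma^2}\right).$$

This is $o_P(1)$, because $\zeta_t$ is independent of $R_t$. Since $\mathrm{TV}(P,P')=\mathbf E_P(1-dP'/dP)_+$, the conditional laws of $\theta_T$ and $\bar\theta_T$ are within $o_P(1)$ in total variation.

**(ii) Comparing two Gaussians.** Given $\theta_0$, both $\tilde\theta_T$ and $\bar\theta_T$ are Gaussian with mean $m_T$. Their deviations from $m_t$ evolve by $M$ and by $M-\eta H_t$, respectively. By (9), their covariances divided by $T\sigma^2$ are

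$$\tilde\Lambda=\frac1T\sum_{k=1}^TM^{2(T-k)},\qquad\bar\Lambda=\tilde\Lambda+2A+\tilde O(\delta).$$

The matrix $\tilde\Lambda$ lies between $I/T$ and $I$, and it is the identity on $\ker J$. Hence $\|\tilde\Lambda^{-1/2}-I\|_F\le\sqrt{NT}$, and

$$\tilde\Lambda^{-1/2}\bar\Lambda\tilde\Lambda^{-1/2}=I+2A+\tilde O(\delta).$$

Write the eigenvalues of this matrix as $1+\mu_j$. Then $\max_j|\mu_j|=o_P(1)$ and $\sum_j\mu_j^2=4c^\top\Gamma c+o_P(1)$. The Hellinger affinity of the two Gaussians is

$$\prod_j\frac{(1+\mu_j)^{1/4}}{(1+\mu_j/2)^{1/2}}=\exp\Big(-\frac{1+o_P(1)}{16}\sum_j\mu_j^2\Big)=e^{-c^\top\Gamma c/4}+o_P(1).$$

Together with step (i) and the triangle inequality, this proves (b). $\square$
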